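\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newenvironment{proof}{\noindent\emph{Proof:} }{\hfill$\Box$\medskip}
\newcommand\DDL{\mathrm{DDL}^*}
\newcommand\Sym{\mathrm{Sym}}
\newcommand\All{\mathrm{All}}
\newcommand\emb{\mathrm{emb}}
\newcommand\img{\mathrm{img}}
\newcommand\dn{{\downarrow}}
\newcommand\code[1]{\ulcorner #1\urcorner}

\begin{document}
\title{Symmetry and Iteration in Transition Semantics\\
\large A Classification of Dynamic Logics of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what Galliani's Dynamic Dependence Logic can define over finite models when its dependence atoms are replaced by other primitives. Over a fixed finite domain, with auxiliary variables allowed, we classify all algebras of team transitions containing equality and the quantifiers. Those of perfect information correspond to permutation groups, and the others to permutation groups with a distinguished normal subgroup.

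We then add iteration and let the domain vary. Take any family of downwards closed dependencies, each of them first-order, or domain independent and in PSPACE. If their maximal relations are permutation invariant on all large domains, the resulting logic defines the same classes of finite models as Partial Fixed Point Logic. In every other case it captures PSPACE, with no order on the models.
\end{abstract}

\section{Introduction}
\subsection{Transitions and Definability}
Team Semantics \cite{hodges} evaluates formulas over sets of assignments, called \emph{teams}. Dependence Logic \cite{vaananen} uses it to add to First-Order Logic atoms stating that one variable is a function of others. In \cite{transition}, Galliani showed that the formulas of this logic can be read as specifications of \emph{transitions} between teams, and developed a Dynamic Dependence Logic in which every expression is of this kind. He proposed to study the resulting algebras of transitions, and hoped that they would shed light on which atoms are definable from which. He also stated a rule for iteration, which he left unexplored.

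We will show that, over finite models, definability in this framework is governed by symmetry.
\begin{enumerate}
\item Over a fixed finite domain, two groups decide what a set of atomic transitions can define. One consists of the permutations which preserve these transitions, and the other of those which preserve each of the agent's options (Theorem \ref{galois}).
\item With iteration, a downwards closed dependency which is first-order, or domain independent and in PSPACE, is either useless or universal on large finite models. Either it can be expressed with no atoms at all, or it expresses \emph{every} downwards closed PSPACE property of teams with the empty team property. The corresponding logics of sentences are Partial Fixed Point Logic and PSPACE (Theorem \ref{dichotomy}).
\item If the models carry an ordered sort of numbers, then any downwards closed PSPACE dependency is universal at all large sizes at which it is not symmetric (Theorem \ref{clock}).
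\end{enumerate}
Thus functional dependence, constancy, ``the team is a planar graph'' and ``the team omits some value'' all become interdefinable on large finite models. Without iteration, constancy atoms add nothing to first-order sentences \cite{inclusion}, whereas dependence atoms yield NP \cite{vaananen,kv}.

The first result is modelled on Krasner's correspondence between relations and permutation groups \cite{krasner}, which Bonnay and Engstr\"om extended to generalized quantifiers \cite{bonnay}. There one group suffices; the second group reflects imperfect information. The closest classification of atoms known to us is Galliani's theorem that downwards closed, relativizable, strongly first-order dependencies are definable from constancy \cite{strongly}. Our main step goes in the opposite direction, and obtains constancy from an arbitrary asymmetric dependency.

The two ends of the dichotomy rest on known work. The lower end uses the theorems of Abiteboul, Vardi and Vianu recalled below. The upper end, once constancy is available, uses the idea of building an order by repeated choices \cite{av91,richerby}. PSPACE is also captured by second-order logic with transitive closure (see \cite{ferrarotti}), and is the complexity of Reif's blindfold games \cite{reif}. A different way of adding recursion to a logic of imperfect information is studied in \cite{bradfield}.

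\subsection{Dynamic Dependence Logic}
Throughout, signatures are finite and relational, and models are finite and have at least two elements. We write $M$ both for a model and for its domain. As in \cite{transition}, a team is a set of assignments defined on all variables. We write $\All$ for the team of all assignments, $X(\vec x)$ for $\{s(\vec x):s\in X\}$, and $[B]$ for $\{s:s(\vec x)\in B\}$ when the tuple $\vec x$ is understood.

\begin{defin}[Team Properties and Dependencies]
A \emph{trump} on $M^r$, for $r\geq1$, is a nonempty downwards closed family of subsets of $M^r$. We write $\dn\mathcal R$ for the downwards closure of a family $\mathcal R$. A \emph{team property} $E$ assigns a trump $E_M$ on $M^r$ to every model $M$, invariantly under isomorphisms. It is first-order, in PSPACE, and so on, if the class $\{(M,R):R\in E_M\}$ is. A \emph{dependency} is a team property $D$ of the empty signature. It is \emph{domain independent} if, for $R\subseteq M^r$ and $M\subseteq M'$, we have $R\in D_M\Leftrightarrow R\in D_{M'}$.
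\end{defin}
So all our dependencies are downwards closed. For example, \emph{constancy} is given by $\dn\{\{a\}:a\in M\}$.

For a set $T$ of equality types of $r$-tuples, let $T(M)$ be the set of tuples over $M$ whose type is in $T$. These are exactly the relations invariant under the group $\Sym(M)$ of all permutations.

\begin{defin}[Symmetric Dependencies]
A dependency $D$ is \emph{symmetric} if, for all sufficiently large $M$, every maximal member of $D_M$ is invariant under $\Sym(M)$.
\end{defin}

\begin{defin}[Syntax and Semantics]
For a family $\mathcal D$ of dependencies, the terms of $\DDL(\mathcal D)$ are given by
\[
\tau::=\lambda~|~D(\vec y)~|~\exists v~|~\forall v~|~\tau\otimes\tau~|~\tau\cap\tau~|~\tau;\tau~|~\tau^*,
\]
where $\lambda$ is a first-order literal, possibly an equality or inequality, $D\in\mathcal D$, and $\vec y$ is a tuple of distinct variables. We write $X\to_\tau Y$, and say that $\tau$ \emph{allows} this transition in $M$, according to the following rules.
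\begin{description}
\item[Literals:] $X\subseteq Y$ and every $s\in X$ satisfies $\lambda$;
\item[Atoms:] $X\subseteq Y$ and $X(\vec y)\in D_M$;
\item[Quantifiers:] for every $s\in X$, $s[a/v]\in Y$ for some $a\in M$ (for $\exists v$) or for all $a\in M$ (for $\forall v$);
\item[Tensor:] $X=X_1\cup X_2$, where $X_1\to_{\tau_1}Y$ and $X_2\to_{\tau_2}Y$;
\item[Intersection:] $X\to_{\tau_1}Y$ and $X\to_{\tau_2}Y$;
\item[Concatenation:] $X\to_{\tau_1}U\to_{\tau_2}Y$ for some $U$;
\item[Iteration:] $X=U_0\to_\tau\cdots\to_\tau U_l\subseteq Y$ for some $l\geq0$ and some teams $U_i$.
\end{description}
A team $X$ \emph{satisfies} $\tau$ if $X\to_\tau\All$. The class of models \emph{defined} by $\tau$ consists of those in which $\All$ satisfies $\tau$.
\end{defin}
These are the rules of \cite{transition}, except that we end an iteration with $\subseteq$ in order to keep monotonicity when $l=0$. We use quantifier-free formulas as tests, reading $\vee,\wedge$ as $\otimes,\cap$. For disjoint tuples, $\vec w:=\vec v$ abbreviates $\exists\vec w;\vec w=\vec v$.

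\begin{defin}[Expressibility]
A term \emph{recognizes} a trump $E$ on the variables $\vec w$, in a model $M$, if it is satisfied exactly by the teams $X$ with $X(\vec w)\in E$. A team property $E$ is \emph{expressible} if one term recognizes $E_M$ in all sufficiently large $M$.
\end{defin}
Small models have to be disregarded, since an atom such as planarity says nothing over them.

\subsection{Partial Fixed Point Logic}
We write PFP for Partial Fixed Point Logic and FO$^k$ for the $k$-variable fragment of First-Order Logic. A \emph{plain program} has finitely many registers, which hold relations of fixed arities and are initially empty. It is built by composition, nondeterministic choice $\cup$ and iteration from first-order assignments $R:=\phi$ and first-order tests $\psi?$. A failed test aborts the run, and a finite run which does not abort is \emph{successful}. We will use the following results.

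\begin{theo}\label{facts}
\begin{enumerate}
\item Every PFP-definable query is computed by a plain program \cite{av91}: the program has successful runs, and all of them return the value of the query.
\item The class of models on which a plain program has a successful run is PFP-definable \cite{avv}.\footnote{A plain program is a nondeterministic relational machine which needs no work tape. By \cite{avv}, nondeterministic relational polynomial space coincides with PFP.}
\item Over ordered models, PFP defines exactly the PSPACE queries \cite{vardi,av91}.
\item For every $k$, some PFP formula defines in every model a total preorder on $M^k$ whose classes are the FO$^k$-types \cite{av95,dlw}.
\end{enumerate}
\end{theo}

\section{Transition Algebras}
\subsection{Games and Their Options}
We first need to say what an arbitrary transition on finitely many variables is. Our answer is a blind choice among games of perfect information, the latter being described by their forcing relations as in \cite{parikh}.

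\begin{defin}[Game]
A \emph{forcing operator} on $M^k$ is a monotone map $f$ from subsets of $M^k$ to subsets of $M^k$ with $f(\emptyset)=\emptyset$. A $k$-ary \emph{game} $\Gamma$ on $M$ is a nonempty set of forcing operators, its \emph{options}, none of which is pointwise included in another. It is \emph{flat} if it has only one option. For a tuple $\vec x$ of $k$ distinct variables, let $Y_s=\{\vec a:s[\vec a/\vec x]\in Y\}$. The atom $\Gamma(\vec x)$ allows $X\to Y$ if and only if
\begin{equation}\label{nf}
\mbox{for some option $f$, every $s\in X$ satisfies }s(\vec x)\in f(Y_s).
\end{equation}
\end{defin}
A decision game $(M^k,E,O)$ of \cite{transition} gives the operators $B\mapsto\{\vec a:\emptyset\neq O(\vec a,e)\subseteq B\}$, for $e\in E$, of which we keep the maximal ones. The atom for a trump is the game with options $B\mapsto B\cap R$, for $R$ a maximal member. Relation symbols are flat atoms of this kind. In fact, every term denotes a game:

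\begin{lemma}[Normal Form]\label{normal}
Let $\tau$ be a term, possibly containing game atoms, with variables among the $k$-tuple $\vec x$. Then $X\to_\tau Y$ if and only if (\ref{nf}) holds with $f$ ranging over the set $F(\tau)$ defined as follows.
\begin{enumerate}
\item A literal has one operator, intersection with its extension. A quantifier has one operator, the usual cylindrification or its dual.
\item An atom has one operator for each of its options, which acts on the coordinates of the atom while the other coordinates are held fixed.
\item $F(\tau_1\otimes\tau_2)$, $F(\tau_1\cap\tau_2)$ and $F(\tau_1;\tau_2)$ consist respectively of all $f\cup g$, $f\cap g$ and $f\circ g$ with $f\in F(\tau_1)$ and $g\in F(\tau_2)$.
\item $F(\tau^*)$ consists of all finite compositions of members of $F(\tau)$, including the identity.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\hat f(Y)=\{s:s(\vec x)\in f(Y_s)\}$, so that (\ref{nf}) says $X\subseteq\hat f(Y)$. The map $f\mapsto\hat f$ preserves unions and intersections. It also preserves compositions, because $(\hat g(Y))_s=g(Y_s)$. The claim follows by induction on $\tau$.
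\end{proof}

In particular, every term satisfies the four axioms of a transition system from \cite{transition}: downwards closure in $X$, monotonicity in $Y$, $\emptyset\to Y$ always, and $X\to\emptyset$ only for $X=\emptyset$. Call a team \emph{$\vec z$-free} if it is closed under changing the values of $\vec z$. We record two more consequences.
\begin{description}
\item[N1:] If $Y$ is $\vec x$-free, then $X\to_\tau Y$ if and only if $X\subseteq Y$ and $X$ satisfies $\tau$. Indeed, $Y_s$ is $M^k$ for $s\in Y$ and is empty otherwise.
\item[N2:] If $\vec x=\vec w\vec z$ and $\tau$ recognizes $E$ on $\vec w$, then $E=\dn\{R_f:f\in F(\tau)\}$, where $R_f=\{\vec a:(\vec a,\vec c)\in f(M^k)\mbox{ for all }\vec c\}$.
\end{description}

\begin{defin}[Transition Algebra]
A term \emph{defines} a game $\Gamma$ if its variables are among two disjoint tuples $\vec x$ and $\vec z$, and it allows the same transitions $X\to Y$ as $\Gamma(\vec x)$ whenever $Y$ is $\vec z$-free. We call $\vec z$ the \emph{auxiliary} variables. For a set $\mathcal A$ of games on a set $M$, let $\langle\mathcal A\rangle$ be the set of games defined by iteration-free terms of the empty signature with atoms from $\mathcal A$. A \emph{transition algebra} on $M$ is a set of this form.
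\end{defin}

\subsection{Positive Definitions}
The following lemma is our basic tool. Its point is that concatenation merges teams which a tensor has split, so that all the uses of a relation can be sent to a single test.

\begin{lemma}\label{compile}
Let $\phi(\vec x)$ be a first-order formula with additional relation symbols $Z,S_1,\ldots,S_m$ which occur only positively, where $Z$ has the arity of $\vec x$. Let $\sigma_1,\ldots,\sigma_m$ be terms. There is a term $\tau$, built from renamings of the $\sigma_i$ with no further atoms or iterations, with the following property.

In every model in which each $\sigma_i$ recognizes a trump $D_i$ of the arity of $S_i$, and for every $Y$ which is free in the variables of $\tau$ other than $\vec x$, we have $X\to_\tau Y$ if and only if there are $R_i\in D_i$ such that
\[
Y_s\neq\emptyset\quad\mbox{and}\quad(M,Y_s,\vec R)\models\phi(s(\vec x))\qquad\mbox{for all }s\in X.
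\]
\end{lemma}
\begin{proof}
Put $\phi$ in negation normal form, with bound variables outside $\vec x$. Rename all variables of each $\sigma_i$ to new ones, so that it recognizes $D_i$ on $\vec w_i$. Take further new tuples $\vec w$ and $\vec u$, and mutually exclusive equality formulas $\gamma,\gamma_0,\ldots,\gamma_m$ in $\vec u$, each satisfiable over two elements. Translate the subformulas of $\phi$ as follows:
\[
(Z\vec v)^\sharp=(\vec w:=\vec v;\exists\vec u;\gamma),\qquad
(S_i\vec v)^\sharp=(\vec w_i:=\vec v;\exists\vec u;\gamma_i),\qquad
\lambda^\sharp=(\lambda;\exists\vec u;\gamma_0)
\]
for the other literals $\lambda$. Replace $\vee$, $\wedge$ and $Qv\,\psi$ by $\otimes$, $\cap$ and $Qv;\psi^\sharp$. Let $\tau=\phi^\sharp;\rho$, where
\[
\rho=(\gamma;\vec x:=\vec w)\otimes(\gamma_0;\exists\vec x)\otimes\bigotimes_{i=1}^m(\gamma_i;\sigma_i;\exists\vec x).
\]
Note that $Y_s$ is unaffected by changing in $s$ any variable of $\tau$. Let $V(\vec R)$ be the team of all $s$ with $Y_s\neq\emptyset$ which satisfy either $\gamma_0$, or $\gamma$ and $s(\vec w)\in Y_s$, or $\gamma_i$ and $s(\vec w_i)\in R_i$ for some $i\geq1$.

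Applying N1 to $\sigma_i$ and the team $\{s:Y_s\neq\emptyset\}$, we see that $U\to_\rho Y$ if and only if $U\subseteq V(\vec R)$ for some $R_i\in D_i$. By induction on the subformula $\psi$, we have $X\to_{\psi^\sharp}V(\vec R)$ if and only if every $s\in X$ has $Y_s\neq\emptyset$ and satisfies $\psi$ in $(M,Y_s,\vec R)$. The two equivalences, together with monotonicity, give the lemma.
\end{proof}

If $Z$ does not occur in $\phi$, taking $Y=\All$ shows that $\tau$ recognizes
\[
\phi[\vec D]=\dn\{\phi(\vec R):R_i\in D_i\},
\]
where $\phi(\vec R)$ is the relation defined by $\phi$. So recognizable trumps are closed under positive first-order definitions. Taking $\phi=Z\vec x\wedge S_1\vec x$ shows that a recognizable trump is also definable as an atom.

Arbitrary games can be reduced to trumps. For a forcing operator $f$ on $M^k$, put $L=|M|^k$ and
\[
\code f=\{(\vec a,\vec b_1,\ldots,\vec b_L):\vec a\in f(\{\vec b_1,\ldots,\vec b_L\})\}.
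\]
Then $f\subseteq g$ if and only if $\code f\subseteq\code g$. Hence the maximal members of $K(\Gamma)=\dn\{\code f:f\in\Gamma\}$ are exactly the codes of the options of $\Gamma$.

\begin{lemma}\label{coding}
A game $\Gamma$ is in $\langle\mathcal A\rangle$ if and only if $K(\Gamma)$ is recognized by an iteration-free term over $\mathcal A$.
\end{lemma}
\begin{proof}
If $\tau$ defines $\Gamma$ and $\vec y_1,\ldots,\vec y_L$ are new, then $\tau;\bigvee_i\vec x=\vec y_i$ recognizes $K(\Gamma)$ on $\vec x\vec y_1\ldots\vec y_L$, by (\ref{nf}). Conversely, apply Lemma \ref{compile} to
$\exists\vec y_1\ldots\vec y_L(S_1\vec x\vec y_1\ldots\vec y_L\wedge\bigwedge_iZ\vec y_i)$.
For $S_1=\code f$ and $Z=B$, this formula defines $f(B)$.
\end{proof}

\subsection{The Galois Correspondence}
A permutation $\pi$ of $M$ acts on forcing operators by $(\pi f)(B)=\pi f(\pi^{-1}B)$, and then $\code{\pi f}=\pi\code f$. For a set $\mathcal A$ of games, let
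\begin{align*}
G(\mathcal A)&=\{\pi:\pi\Gamma=\Gamma\mbox{ for all }\Gamma\in\mathcal A\},\\
N(\mathcal A)&=\{\pi:\pi f=f\mbox{ for all }f\in\Gamma\in\mathcal A\}.
\end{align*}
The second group is the kernel of the action of the first on the options, and so it is a normal subgroup.

\begin{theo}[Classification of Transition Algebras]\label{galois}
Let $\mathcal A$ be a set of games on a finite set $M$ with $|M|\geq2$, and put $G=G(\mathcal A)$ and $N=N(\mathcal A)$.
\begin{enumerate}
\item If all members of $\mathcal A$ are flat, then $\langle\mathcal A\rangle$ consists of all flat $G$-invariant games.
\item Otherwise, $\langle\mathcal A\rangle$ consists of all $G$-invariant games whose options are all $N$-invariant.
\end{enumerate}
This gives a bijection between the algebras of the first kind and the subgroups of $\Sym(M)$, and one between the algebras of the second kind and the pairs $N\trianglelefteq G\leq\Sym(M)$.
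\end{theo}
\begin{proof}
By induction on an iteration-free term $\tau$ over $\mathcal A$, the set $F(\tau)$ is mapped onto itself by $G$ and is fixed pointwise by $N$. In the first case it is also a singleton. By N2 and Lemma \ref{coding}, the conditions of the theorem are necessary.

For the converse, let $\mathcal C$ be the set of trumps recognized by iteration-free terms over $\mathcal A$. It contains the \emph{basic} trumps $K(\Gamma)$, for $\Gamma\in\mathcal A$, and is closed under positive definitions. Take variables $\vec y=(y_a)_{a\in M}$, and identify a permutation $\pi$ with the tuple $(\pi a)_{a\in M}$. For a relation $R$, let
\[
\emb_R(\vec y;S)=\bigwedge_{a\neq b}y_a\neq y_b\wedge\bigwedge_{\vec a\in R}S\vec y_{\vec a},\qquad
\img_R(\vec x;P)=\exists\vec y\Big(P\vec y\wedge\bigvee_{\vec a\in R}\vec x=\vec y_{\vec a}\Big),
\]
where $\vec y_{\vec a}=(y_{a_1},\ldots,y_{a_r})$. The first formula defines $\{\pi:\pi R\subseteq S\}$. When $P$ is a set of permutations, the second defines $\bigcup_{\pi\in P}\pi R$.
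\begin{enumerate}
\item \emph{$\dn\{G\}\in\mathcal C$.} Let $D$ be basic and $R\in D$. As the $S_i$ range over $D$, the greatest value of $\bigvee_{i\leq|M|!}\emb_R(\vec y;S_i)$ is $\{\pi:\pi R\in D\}$. The intersection of all these sets is $G$, because $\pi D\subseteq D$ implies $\pi D=D$ for a finite $D$. Finitely many of them suffice, and we take the conjunction of their formulas with $\emb_\emptyset$, using distinct symbols $S_i$.

If $Q$ is $G$-invariant, applying $\img_Q$ now gives $\dn\{Q\}\in\mathcal C$. By Lemma \ref{coding}, this settles the first case.

\item \emph{$C=\dn\{\pi N:\pi\in G\}\in\mathcal C$.} Choose finitely many basic $D_i$ and maximal $R_i\in D_i$ such that $N=\{\pi\in G:\pi R_i=R_i\mbox{ for all }i\}$. Consider
\[
P\vec y\wedge\bigwedge_i\emb_{R_i}(\vec y;S_i),\qquad P\subseteq G,\quad S_i\in D_i.
\]
If $\pi$ satisfies this formula, then $\pi R_i$ is maximal in $D_i$, and so $S_i=\pi R_i$. Hence all solutions lie in one coset of $N$. The choice $P=G$ and $S_i=\pi R_i$ yields the whole of $\pi N$.

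\item \emph{In the second case, $\mathcal C$ is closed under unions.} Some basic $D$ has two distinct maximal members $R$ and $R'$. For $P\in C$ and $S\in D$, consider the sentences
\[
\alpha=\exists\vec y(P\vec y\wedge\emb_R(\vec y;S)),\qquad
\beta=\exists\vec y(P\vec y\wedge\emb_{R'}(\vec y;S)).
\]
Each of them can be made true. If both were true, maximality would give $\pi R=S=\pi\nu R'$ for some $\pi\in G$ and $\nu\in N$. Then $R=\nu R'=R'$, which is impossible. So the formula $(\alpha\wedge S_1\vec x)\vee(\beta\wedge S_2\vec x)$ defines the union of the trumps over which $S_1$ and $S_2$ range.

\item Let $\Gamma$ be as in the second case, and let $Q$ be the code of one of its options. Since $Q$ is $N$-invariant, $\img_Q[C]=\dn\{\pi Q:\pi\in G\}$. Since $\Gamma$ is $G$-invariant, the union of these trumps is $K(\Gamma)$. Hence $\Gamma\in\langle\mathcal A\rangle$.
\end{enumerate}
Finally, the two descriptions show that $\langle\mathcal A\rangle$ has the same groups as $\mathcal A$, so it remains to realize all the possibilities. The atom for $\dn\{G\}$ is flat and has group $G$. Given $N\trianglelefteq G$, the atom for $C$ has groups $G$ and $N$. To ensure that we are in the second case, we add the atom for
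\[
\mathrm{Coin}=\dn\{\Delta,M^2\setminus\Delta\},
\]
where $\Delta$ is the diagonal. This changes neither group.
\end{proof}

\begin{coro}
In a finite model $M$, iteration-free Dynamic Dependence Logic defines exactly the games invariant under the automorphisms of $M$. On a finite set with at least five elements, exactly four transition algebras consist of permutation invariant games.
\end{coro}
\begin{proof}
The constancy atom makes $N$ trivial, which gives the first claim. For the second, there is one flat algebra, and $\Sym(M)$ has three normal subgroups.
\end{proof}

Three of these four algebras are familiar: they correspond to First-Order Logic, to its extension by classical disjunction, and to Dependence Logic. The fourth is generated by the atom stating that the team consists of enumerations of $M$ which all have the same parity.

Iteration also preserves invariance under $G$ and $N$. Hence it adds nothing to an algebra of the second kind. Its contribution, as we will now see, is to make definitions \emph{uniform} in the domain.

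\section{Iteration}
\subsection{Terms and Programs}
It will be convenient to write terms as programs.

\begin{defin}[Program]
A \emph{program} has finitely many registers, initially empty, each declared to be \emph{exact} or \emph{positive}. Registers may have arity zero. It is built by composition, $\cup$ and iteration from the following instructions.
\begin{description}
\item[Assignments] $\vec R:=\vec\phi$, executed simultaneously. The first-order formulas $\vec\phi$ may contain registers and \emph{guesses}. A guess is a symbol attached to a team property, and it receives an arbitrary member of that property at each execution. Guesses and positive registers may occur only positively, and only in formulas assigned to positive registers.
\item[Tests] $\psi?$, where positive registers occur only positively in $\psi$.
\item[Picks] $R:=\{a\}$, where $R$ is exact and $a$ is an arbitrary element.
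\end{description}
A program \emph{generates} the least trump containing the final values of its output register in all successful runs.
\end{defin}

\begin{lemma}\label{programs}
Take a program, a term for each of its guesses and, if it uses picks, a term for constancy. From these terms one can build, with no further atoms, a term which recognizes the generated trump in every model in which the given terms recognize their properties.
\end{lemma}
\begin{proof}
Suppose first that the program has only positive registers, and uses only assignments, composition and iteration. Let it begin by emptying all registers. Using equality formulas as in Lemma \ref{compile}, pack the registers $R_1,\ldots,R_p$ into one relation $B\subseteq M^k$, defined by
\[
\gamma_0(\vec u)\vee\bigvee_i\big(\gamma_i(\vec u)\wedge R_iv_1\ldots v_{r_i}\big).
\]
This relation is never empty, and both packing and unpacking are positive. So each assignment takes the form $B:=\phi(B,\vec S)$. Translate it by Lemma \ref{compile}, always on the same tuple $\vec x$, and extend the translation $t$ by
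\[
t(\Pi_1;\Pi_2)=t(\Pi_2);t(\Pi_1),\qquad t(\Pi^*)=t(\Pi)^*.
\]
By induction and monotonicity, for nonempty $B$ we have $X\to_{t(\Pi)}[B]$ if and only if $X\subseteq[B']$ for some result $B'$ of running $\Pi$ from $B$. For $B=M^k$, this says that $t(\Pi)$ recognizes the downwards closure of the set of final packed values. One more positive definition extracts the output.

In particular Coin is recognized with no atoms: assign $\Delta$ and its complement to two registers, and iterate swapping them. For a guess $S$ from Coin, the sentences $\mathit{heads}=\exists x\,Sxx$ and $\mathit{tails}=\exists xy(x\neq y\wedge Sxy)$ are mutually exclusive, and either can be made true.

We reduce the general case to the first by the usual dual-rail encoding. Add a register $\mathit{ok}$ of arity zero, initially set to true. Give each exact register $R$ a companion $R^c$, initially set to be full. Write $R^c$ for $\lnot R$ in negation normal forms, and make the following replacements.
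\begin{enumerate}
\item An exact assignment $R:=\phi$ also assigns $\lnot\phi$ to $R^c$.
\item A test $\psi?$ becomes $\mathit{ok}:=\mathit{ok}\wedge\psi$.
\item A pick guesses $S$ from constancy. It assigns $S$ to $R$, the formula $\exists y(Sy\wedge y\neq x)$ to $R^c$, and $\mathit{ok}\wedge\exists x\,Sx$ to $\mathit{ok}$.
\item For $\Pi_1\cup\Pi_2$, run the two translations on two copies of the current registers. Then, with one guess from Coin, set every register, including $\mathit{ok}$, to $(\mathit{heads}\wedge R^1)\vee(\mathit{tails}\wedge R^2)$, where $R^1$ and $R^2$ are its two copies.
\end{enumerate}
Once $\mathit{ok}$ is false it stays false. While it is true, each companion is the complement of its register, and the run simulates a run of the original program. Every successful run is simulated in this way. It remains to conjoin the output with $\mathit{ok}$.
\end{proof}

\subsection{From Asymmetry to Constancy}
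A guess supplies only positive information, and nothing forces it to be large. We will extract from it a small amount of reliable negative information, and then accumulate this information by iteration. A tuple is \emph{injective} if its entries are distinct, and $c\notin\vec b$ means that $c$ is not an entry of $\vec b$.

\begin{lemma}\label{coordinate}
Let $|W|\geq3m$, and let $\sim$ be a $\Sym(W)$-invariant equivalence relation on the injective $m$-tuples over $W$ with more than one class. Then there is a $j$ such that $\vec a\not\sim\vec b$ whenever $a_j\notin\vec b$.
\end{lemma}
\begin{proof}
Any two injective tuples are joined by a chain of injective tuples in which one entry changes at each step: pass through a tuple disjoint from both. So, for some $j$, two tuples differing only in position $j$ are inequivalent. By invariance, all such pairs are.

Now suppose that $\vec a\sim\vec b$ and $a_j\notin\vec b$. Swap $a_j$ with an element outside both tuples. This fixes $\vec b$ and turns $\vec a$ into a tuple $\vec a'$ differing from it only in position $j$. Then $\vec a'\sim\vec b\sim\vec a$, a contradiction.
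\end{proof}

\begin{lemma}[Amplification]\label{amplify}
Let $\mathrm{Sep}$ be a program with $m$-ary positive registers $P$ and $Q$, and let $j\leq m$. There is a program, with no further guesses or picks, which generates constancy in every model with more than $m$ elements in which the following hold:
\begin{enumerate}
\item every successful run of $\mathrm{Sep}$ ends with $P\cap Q=\emptyset$;
\item for all injective $\vec a,\vec b$ with $a_j\notin\vec b$, some successful run ends with $\vec a\in P$ and $\vec b\in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let Sep empty its registers whenever it is called, and consider
\begin{align*}
\mathrm{Inner}&=(P_1,Q_1):=(M^m,\emptyset);\ \big(\mathrm{Sep};\ (P_1,Q_1):=(P_1\cap P,\,Q_1\cup Q)\big)^*,\\
\mathrm{Outer}&=(P_2,Q_2):=(\emptyset,M^m);\ \big(\mathrm{Inner};\ (P_2,Q_2):=(P_2\cup P_1,\,Q_2\cap Q_1)\big)^*.
\end{align*}
Both pairs remain disjoint in every run. After Outer, output the set of all $x$ such that every injective $\vec z$ satisfies
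\[
(z_j=x\rightarrow P_2\vec z)\wedge(x\notin\vec z\rightarrow Q_2\vec z).
\]
Suppose that the output contained two distinct elements $x$ and $x'$. An injective $\vec z$ with $z_j=x$ and $x'\notin\vec z$ would then lie in $P_2\cap Q_2$. So the output has at most one element.

Conversely, fix $c\in M$. Let $A$ and $B$ consist of the injective tuples with $a_j=c$ and with $c\notin\vec b$ respectively. Given $\vec a\in A$, one pass of the inner loop for each $\vec b\in B$ yields $\vec a\in P_1$ and $B\subseteq Q_1$. One pass of the outer loop for each $\vec a\in A$ then yields $A\subseteq P_2$ and $B\subseteq Q_2$. This run outputs $\{c\}$.
\end{proof}

Call an $r$-ary dependency $D$ \emph{settled} if, for each finite $W$, the trump $\{R\in D_M:R\subseteq W^r\}$ has the same value $D^W$ for all sufficiently large $M\supseteq W$. A settled $D$ has a \emph{conflict} on $W$ if some $R\in D^W$ has $T(W)\notin D^W$, where $T$ is the set of equality types occurring in $R$. A conflict persists when $W$ is enlarged.

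\begin{propo}\label{conflict}
If a settled dependency with a conflict is expressible in $\DDL(\mathcal D)$, then so is constancy.
\end{propo}
\begin{proof}
Let $D$ have a conflict on $W$, with $|W|\geq3r$. A maximal member of $D^W$ above the relation witnessing the conflict is not invariant. So it contains some, but not all, tuples over $W$ of some equality type $e$. If $e$ has $m$ distinct entries, its tuples correspond to the injective $m$-tuples, and we write $\vec a^e$ for the one corresponding to $\vec a$.

Put $\vec a\sim\vec b$ if $\vec a^e$ and $\vec b^e$ belong to the same maximal members of $D^W$. Lemma \ref{coordinate} applies to $\sim$ and gives a position $j$.

The program Sep guesses $S\in D_M$. It lets $P$ be the set of injective $\vec x$ with $S\vec x^e$, and lets $Q$ be defined by
\[
\bigvee_{R,\vec b}\exists\vec y\,\big(\emb_R(\vec y;S)\wedge\vec x=\vec y_{\vec b}\big).
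\]
Here $\vec y$ is indexed by $W$, $R$ ranges over the maximal members of $D^W$, and $\vec b$ ranges over the injective tuples with $\vec b^e\notin R$. This formula does not depend on $M$. Finally, Sep may swap $P$ and $Q$.

Let $M$ be large. If $P$ and $Q$ met, then $S$ would contain an isomorphic copy of some $R\cup\{\vec b^e\}$. This relation would be in $D^W$, contrary to the maximality of $R$.

Now let $\vec a,\vec b$ be injective tuples over $M$ with $a_j\notin\vec b$. Identify $W$ with a subset of $M$ containing them. Some maximal $R\in D^W$ contains exactly one of $\vec a^e$ and $\vec b^e$. Guessing $S=R$, and swapping if necessary, gives $\vec a\in P$ and $\vec b\in Q$. Lemmas \ref{amplify} and \ref{programs} complete the proof.
\end{proof}

\begin{theo}\label{constancy}
Let $D$ be a dependency which is domain independent or first-order. If $D$ is symmetric, it is expressible in $\DDL(\emptyset)$. Otherwise, constancy is expressible in $\DDL(\{D\})$.
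\end{theo}
\begin{proof}
We use the following standard fact: a first-order sentence of the empty signature, with parameters from a fixed finite set, has the same truth value in all sufficiently large domains. It shows that first-order dependencies are settled. Domain independent ones are settled by definition.

The family $\mathcal S_M=\{T:T(M)\in D_M\}$ is the same for all large $M$. In the first-order case this follows from the same fact. In the domain independent case, $\mathcal S_M$ can only decrease as $M$ grows. If $D$ is symmetric, then $D_M=\dn\{T(M):T\in\mathcal S_M\}$ for large $M$. So $D$ is generated, in large models, by a finite choice among first-order assignments.

Suppose that $D$ is not symmetric. If it is domain independent, any maximal member of some $D_M$ which is not invariant witnesses a conflict on $M$, and Proposition \ref{conflict} applies.

So let $D$ be first-order, of quantifier rank at most $q\geq1$, and assume that it has no conflict. For arbitrarily large $M$, there is a maximal member of $D_M$ which is not invariant. Let $R_0$ contain one of its tuples of each equality type that occurs in it. There are finitely many possibilities for $R_0$ up to isomorphism, so one of them recurs for arbitrarily large $M$. If $T$ is its set of types, we obtain
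\[
R_0\in D_M\quad\mbox{and}\quad T(M)\notin D_M\qquad\mbox{for all large }M.
\]
As there is no conflict, $T(W)\in D^W$ for a fixed $W$ which has at least $q$ elements and contains those of $R_0$.

For $A\subseteq M$, the relation $T(A)$ has a quantifier-free definition in $(M,A)$. A sentence of rank $q$ cannot distinguish two choices of $A$ if these sets and their complements all have at least $q$ elements. Hence $T(M\setminus\vec c)\in D_M$ for all large $M$ and all injective $q$-tuples $\vec c$.

Define a $q$-ary dependency $D'$ by
\[
R\in D'_M\quad\Longleftrightarrow\quad\bigcup_{\vec c\in R}T(M\setminus\vec c)\in D_M.
\]
It is settled, by the fact recalled above. It is expressible, since it equals $\phi[D]$ for the positive formula $\phi(\vec c;S)$ stating that $T(M\setminus\vec c)\subseteq S$. For large $M$, it contains the singleton of an injective tuple. However, it contains no relation with $r+1$ pairwise disjoint tuples. Indeed, every $r$-tuple avoids one of them, so the union above would be $T(M)$. Thus $D'$ has a conflict, and Proposition \ref{conflict} applies to it.
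\end{proof}

\subsection{The Dichotomy}
We can now determine the expressive power of all these logics.

\begin{theo}[Dichotomy]\label{dichotomy}
Let $\mathcal D$ be a family of dependencies, each of which is first-order, or is domain independent and in PSPACE.
\begin{enumerate}
\item Suppose that all members of $\mathcal D$ are symmetric, as when $\mathcal D=\emptyset$. A team property $E$ is expressible in $\DDL(\mathcal D)$ if and only if it is PFP-definable and there is a $k$ such that, in all large $M$, the maximal members of $E_M$ are FO$^k$-definable without parameters. The definable classes of finite models are exactly those of PFP.
\item Otherwise, the expressible team properties, and the definable classes of finite models, are exactly those in PSPACE.
\end{enumerate}
\end{theo}
\begin{proof}
Let us begin with the upper bounds. Let $\tau$ have $k$ variables. Following the clauses of Lemma \ref{normal}, we obtain a program whose possible outputs are the sets $f(M^k)$, for $f\in F(\tau)$. At an atom it guesses a member of the dependency, and at $\otimes$ and $\cap$ it works on two copies of the current register. It has a fixed number of registers, so Savitch's theorem and N2 give the bounds of the second case.

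In the first case, over large models, each guess can be replaced by a finite choice among relations $T(M)$. The program is then plain, and Theorem \ref{facts}(2) gives PFP-definability. Finitely many small models do not affect this. Moreover, all the operators involved preserve FO$^k$-definability, so the relations $R_f$ of N2 are FO$^k$-definable.

For the lower bound in the first case, let $E$ and $k$ be as stated, with $k$ at least the arity $r$ of $E$. A plain program computes the preorder of Theorem \ref{facts}(4). It goes through the classes in order, deciding nondeterministically whether to add each of them to a register $B$. It then forms
\[
R=\{\vec a:(\vec a,a_r,\ldots,a_r)\in B\},
\]
tests that $R\in E_M$ using Theorem \ref{facts}(1), and outputs $R$. Every FO$^k$-definable member of $E_M$ is a possible output. So the program generates $E_M$ in large models, and Lemma \ref{programs} applies.

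In the second case constancy is expressible by Theorem \ref{constancy}, and hence we may use picks. A program builds a linear order by repeatedly picking a new element and appending it, and tests that no element is left. It builds an arbitrary relation $R$ by repeatedly picking $r$ elements and adding their tuple. By Theorem \ref{facts}(1) and (3), it can then test that $R\in E_M$ and output $R$.

Finally, a class $\mathcal K$ of models corresponds to the unary property whose only maximal member is $M$ if $M\in\mathcal K$, and $\emptyset$ otherwise. So we get a term $\tau$ which defines $\mathcal K$ from some size $n_0$ on. Let $\sigma$ and $\sigma'$ translate the first-order sentences ``$M$ is one of the members of $\mathcal K$ of size below $n_0$'' and ``$|M|\geq n_0$''. Then $\sigma\otimes(\sigma'\cap\tau)$ defines $\mathcal K$.
\end{proof}

The two cases are distinct unconditionally, because PFP cannot express that the domain has even size. In the second case, we also obtain all transitions between relations that the complexity bound permits.

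\begin{coro}
In the second case of Theorem \ref{dichotomy}, let $\theta_M$ be a transition system on $M^k$ for every model $M$, invariantly under isomorphisms. Membership in $\theta_M$ is decidable in PSPACE if and only if there is a term $\tau$ such that, for all large $M$ and all $A,B\subseteq M^k$,
\[
[A]\to_\tau[B]\quad\Longleftrightarrow\quad(A,B)\in\theta_M.
\]
\end{coro}
\begin{proof}
The upper bound follows from Lemma \ref{normal}, as above. Conversely, pack each pair $(A,M^k\setminus B)$ with $(A,B)\in\theta_M$ into one relation. The downwards closure of these relations is in PSPACE, and hence it is expressible. Apply Lemma \ref{compile} to $S'\vec x\wedge\forall\vec y(S''\vec y\vee Z\vec y)$, where $S'$ and $S''$ stand for the two unpacked components of one guess. For nonempty $A$, the resulting term allows $[A]\to[B]$ exactly when $B\neq\emptyset$ and some $(A',B')\in\theta_M$ has $A\subseteq A'$ and $B'\subseteq B$. The four axioms of transition systems give the claim.
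\end{proof}

\begin{coro}
$\DDL(\emptyset)$ and Inclusion Logic define the same classes of finite models if and only if $\mathrm P=\mathrm{PSPACE}$.
\end{coro}
\begin{proof}
On finite models, Inclusion Logic is equivalent to Least Fixed Point Logic \cite{gh}. The latter equals PFP if and only if $\mathrm P=\mathrm{PSPACE}$ \cite{av95}.
\end{proof}

\subsection{Arbitrary Dependencies}
The dichotomy needs some restriction on the dependencies. For instance, ``$R$ is empty or $|M|$ is even'' is not expressible without atoms, and by the invariance under $N$ it does not express constancy either. So an arbitrary dependency has to be examined one size at a time. If the agent can compute with that size, asymmetry again implies universality.

Let $M^+$ be the disjoint union of $M$ with a linearly ordered set of $|M|$ \emph{numbers}, with a predicate marking $M$. No order on $M$ is given. In $M^+$, an atom $D$ is interpreted by the trump $D_M$.

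\begin{theo}\label{clock}
Let $D$ be any $r$-ary dependency in PSPACE, and let $E$ be a PSPACE team property for the signature of the models $M^+$. Some term of $\DDL(\{D\})$ recognizes $E$ in every $M^+$ such that $|M|\geq3r$ and $D_M$ has a maximal member which is not invariant under $\Sym(M)$.
\end{theo}
The proof adapts the idea, familiar from slice functions \cite{berkowitz}, that negation becomes positive when a total weight is known.

\medskip
\begin{proof}
As in the proof of Theorem \ref{dichotomy}, it is enough to generate constancy. Let $n=|M|$. By hypothesis, there is a $T$ such that $T(M)\notin D_M$, while some member of $D_M$ has exactly $T$ as its set of equality types. Let $R$ be such a member of greatest cardinality. It contains some, but not all, tuples of some type $e\in T$. Apply Lemma \ref{coordinate} to the equivalence ``$\vec a^e$ and $\vec b^e$ lie in the same relations $\pi R$'', obtaining a position $j$.

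For $\vec a\in T(M)$, let $c(\vec a)$ be the fraction of permutations $\pi$ with $\vec a\in\pi R$. It depends only on the type of $\vec a$, and $\sum_{\vec a}c(\vec a)=|R|$. By Carath\'eodory's theorem, there are $p\leq n^r+1$ permutations $\pi_i$ and positive weights $\lambda_i$ of sum $1$ such that
\[
\sum_{i:\,\vec a\in\pi_iR}\lambda_i=c(\vec a)\qquad\mbox{for all }\vec a\in T(M).
\]
By Cramer's rule, the weights can be taken to be rationals of polynomial length. So all these data can be computed from $n$ in polynomial space, by taking the first ones that work in a fixed enumeration.

By Theorem \ref{facts}(1) and (3), a program can test any PSPACE property of exact registers over the numbers. It can therefore branch on the correct $(T,e,j)$, count from $1$ to $p$ using tuples of numbers, and compare sums of weights with values of $c$. It can also choose any set of indices, by one nondeterministic pass along their order. Consider the following program.
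\begin{enumerate}
\item For each $i\leq p$, guess a member of $D_M$ and intersect it with $T(M)$. Store the results $S_i$ in one positive register indexed by $i$. Test that each $S_i$ meets every type in $T$.
\item Start with empty positive registers $U$ and $Q$, and iterate the following. Choose $I\subseteq\{1,\ldots,p\}$ and $t\in T$, and test that $\sum_{i\in I}\lambda_i$ is at least the value of $c$ on $t$. Add the tuples of type $t$ in $\bigcap_{i\in I}S_i$ to $U$, and also to $Q$ if $1\notin I$.
\item Test that $T(M)\subseteq U$.
\end{enumerate}
In a successful run, $|S_i|\leq|R|$ by the choice of $R$, and $\sum_{i:\vec a\in S_i}\lambda_i\geq c(\vec a)$ for every $\vec a\in T(M)$. Summing over $\vec a$ gives
\[
|R|\leq\sum_i\lambda_i|S_i|\leq|R|,
\]
so each of the inequalities for $c(\vec a)$ is an equality. A tuple in $Q\cap S_1$ would have total weight at least $c(\vec a)+\lambda_1$. Hence $Q\cap S_1=\emptyset$.

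Conversely, for any $\pi$, the guesses $S_i=\pi\pi_1^{-1}\pi_iR$ allow a successful run with $S_1=\pi R$ and $Q=T(M)\setminus\pi R$.

Restrict $S_1$ and $Q$ to the type $e$, read them as sets of injective tuples, and allow them to be swapped. This gives a program Sep as in Lemma \ref{amplify}, relativized to $M$. So we can generate the singletons of $M$. The singletons of numbers are generated by walking along their order, and a choice between the two programs generates constancy in $M^+$.
\end{proof}

The asymmetry assumption cannot be dropped. If $M$ is a pure set and all maximal members of $D_M$ are invariant, then $\Sym(M)$ fixes every operator in every $F(\tau)$. By N2, no term recognizes constancy in $M^+$.

\section{Further Work}
We have classified the transition algebras over a finite domain, but we have not axiomatized them, which is the problem posed at the end of \cite{transition}. Theorem \ref{galois} provides a finite list of algebras for each domain size against which axioms could be tested.

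Finiteness was used both to recover a group from positive information and to make the loops of Lemma \ref{amplify} terminate. Over infinite domains, it seems natural to replace $N$ by a filter of subgroups, and we do not know whether this leads to a classification.

Finally, we do not know whether the second half of Theorem \ref{constancy} holds without iteration. If it does, constancy is the weakest asymmetric domain independent dependency over large finite models, even in the original logic.

\end{document}
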